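# A direct proof of weak convergence for a bias-corrected estimator in conditional multivariate extremes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the functional central limit theorem of Escobar-Bach, Goegebeur and Guillou (2020) for their bias-corrected estimator of the conditional stable tail dependence function. The covariate is fixed at an interior point of its support, and the convergence holds on compact subsets of the open positive orthant. We assume a third order condition with negative indices and a non-vanishing second order function, Hölder continuity in the covariate, and rate conditions on the thresholds and bandwidths, all of which follow from the original hypotheses. The proof needs neither the limit laws of the second order estimators nor a rate for the estimated margins that is uniform over all arguments. Its only input from empirical process theory is the textbook bracketing central limit theorem, applied to a monotone family.

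**Keywords:** Bias correction, conditional stable tail dependence function, regular variation, weak convergence.

## 1 Introduction

When several quantities can be large at the same time, the assessment of risk depends on how their extremes are linked. The stable tail dependence function encodes this link; see Huang (1992) and de Haan and Ferreira (2006). In the presence of a covariate it is defined as follows.

Let $Y=(Y^{(1)},\ldots,Y^{(d)})$ be observed together with $X\in\mathbb R^p$, and let the conditional distribution functions $F_j(\cdot|x)$ of $Y^{(j)}$ given $X=x$ be continuous. For $t>0$ and $y\in\mathbb R_+^d$, put

$$A_{t,y}:=\{1-F_j(Y^{(j)}|X)\le y_j/t\ \text{ for some } j\},\qquad \ell_t(y|x):=t\,\mathbb P(A_{t,y}|X=x).$$

The conditional stable tail dependence function is $L(y|x):=\lim_{t\to\infty}\ell_t(y|x)$.

An empirical estimator targets $\ell_t$ at a finite $t$, and is therefore biased. Without covariates, corrections were constructed by Fougères *et al.* (2015) and Beirlant *et al.* (2016). With covariates, uncorrected estimators were studied by Gardes and Girard (2015), for the tail copula, and by Escobar-Bach *et al.* (2018). Escobar-Bach *et al.* (2020) combined the two lines of work. They estimate the bias with a second, larger intermediate sequence, a device going back to Gomes *et al.* (2008). Their main result, Theorem 2.5, gives the weak limit of the corrected estimator.

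The only proof of that theorem known to us is the original one. It passes through four preliminary limit theorems, for the kernel estimator, its smoothed version and two second order estimators, each with explicit higher order bias terms. It also relies on the proofs of two theorems of Escobar-Bach *et al.* (2018) and on an argument of Beirlant *et al.* (2016). The estimated margins are controlled under a Vapnik–Chervonenkis type condition on the kernel, as in Giné and Guillou (2002).

We prove the theorem under the same hypotheses, slightly relaxed, without using any of these results. Three observations make this possible.

- The exact scaling of $\ell_t$ gives a single expansion, with a pure power as bias, that is valid at both thresholds.
- The estimated margins enter only through their values at the sample points near the covariate value of interest. A scalar exponential inequality and a union bound control these values, and monotonicity does the rest.
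- All errors of the order of the noise at the larger intermediate sequence vanish in the limit. Hence only rates are needed for the second order estimators, and no higher order bias term has to be computed. We do not reprove the limit laws of these estimators.

The individual techniques are classical. Summation over dyadic blocks is standard in regular variation with remainder (Bingham *et al.*, 1987, Chapter 3). Absorbing estimated margins into the argument of a tail empirical process is the usual approach without covariates (Huang, 1992; de Haan and Ferreira, 2006, Chapter 7). The use of homogeneity, together with a faster preliminary estimator of the second order index, appears in Fougères *et al.* (2015). What is new is the shorter route to the theorem.

Section 2 contains the estimators, the assumptions and the results. The proofs are given in Section 3.

## 2 Estimators and convergence results

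Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X$ has density $f$, and fix an interior point $x_0$ of the support of $f$. We write $B_x(\tau)$ for the closed ball of centre $x$ and radius $\tau$ for a norm $\|\cdot\|$ on $\mathbb R^p$. The argument $x_0$ is usually dropped, so that $L(y)=L(y|x_0)$, and likewise for the other functions.

The estimators are those of Escobar-Bach *et al.* (2020). For a kernel $K$, non-random bandwidths $c=c_n$ and $h=h_n$, and $K_h:=h^{-p}K(\cdot/h)$, let

$$\widehat F_{n,j}(z|x):=\frac{\sum_{i}K_c(x-X_i)\mathbb 1\{Y_i^{(j)}\le z\}}{\sum_{i}K_c(x-X_i)},\qquad \widehat f:=\frac1n\sum_{i}K_h(x_0-X_i),$$

$$\widehat L_m(y):=\frac1{m\widehat f}\sum_{i}K_h(x_0-X_i)\,\mathbb 1\Big\{1-\widehat F_{n,j}(Y_i^{(j)}|X_i)\le \frac mn\,y_j\ \text{ for some } j\Big\}.$$

Here $m$ is one of two non-random intermediate sequences $k$ and $\bar k$. For $r>1$ and $\xi>0$, define

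$$\breve L_m^{r,\xi}(y):=\left(\frac1{r-1}\int_1^r\Big(\frac{\widehat L_m(ay)}a\Big)^{\xi}da\right)^{1/\xi},\qquad c(r;u):=\frac1{r-1}\int_1^r a^{-u}\,da .$$

Fix $r,r_1,\ldots,r_4>1$ with $r_1\ne r_2$ and $r_3\ne r_4$, fix $\xi,\xi_1,\ldots,\xi_6>0$, and fix $s>0$ with $s\neq1$. The second order estimators are

$$\breve\rho:=1-\frac1{\log s}\log\frac{\breve L_{\bar k}^{r_1,\xi_1}(sy)-\breve L_{\bar k}^{r_2,\xi_2}(sy)}{\breve L_{\bar k}^{r_1,\xi_3}(y)-\breve L_{\bar k}^{r_2,\xi_4}(y)},\qquad \breve\alpha(y):=\frac{\breve L_{\bar k}^{r_3,\xi_5}(y)-\breve L_{\bar k}^{r_4,\xi_6}(y)}{c(r_3;\breve\rho)-c(r_4;\breve\rho)},$$

and the bias-corrected estimator is

$$\overline L_{k,\bar k}(y):=\breve L_k^{r,\xi}(y)-\breve\alpha(y)\,c(r;\breve\rho)\,(\bar k/k)^{\breve\rho}. \tag{1}$$

Undefined expressions may be given any value. The proofs show that, with probability tending to one, none occurs on the sets of $y$ considered.

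**Third order condition.** *There are positive functions $\alpha(\cdot|x)$ and $\beta(\cdot|x)$ tending to zero, and functions $M$ and $N$, such that for every $T>0$ and some $\tau>0$,*

$$\lim_{t\to\infty}\frac1{\beta(t|x)}\left\{\frac{\ell_t(y|x)-L(y|x)}{\alpha(t|x)}-M(y|x)\right\}=N(y|x)$$

*uniformly on $[0,T]^d\times B_{x_0}(\tau)$, with $N$ bounded on this set. At $x_0$, the functions $\alpha$ and $\beta$ are regularly varying with indices $\rho<0$ and $\rho'<0$, and $M$ has no zero in $(0,\infty)^d$.*

**Assumption $(\mathcal H)$.** *The density $f$ is bounded and $f(x_0)>0$. For every $T>0$, on some ball around $x_0$, the functions $f(x)$, $F_j(z|x)$, $L(y|x)$, $M(y|x)$, $\alpha(t|x)$ and $\beta(t|x)$ are Hölder continuous in $x$, uniformly in $z\in\mathbb R$, $y\in[0,T]^d$ and $t>0$. The respective exponents are $\eta_f,\eta_{F_j},\eta_L,\eta_M,\eta_\alpha,\eta_\beta>0$.*

**Assumption $(\mathcal K)$.** *The kernel $K$ is a bounded density supported in $B_0(1)$, and $K(0)>0$.*

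For the rate conditions, put

$$v_m:=\sqrt{mh^p},\qquad \bar v:=v_{\bar k},\qquad \bar t:=n/\bar k,\qquad \bar\alpha:=\alpha(\bar t),\qquad \bar\beta:=\beta(\bar t).$$

**Assumption $(\mathcal R)$.** *We have $h\to0$, $c\to0$, $k=o(\bar k)$, $\bar k=o(n)$ and, for some $0<\eta\le\min_j\eta_{F_j}$,*

$$v_k\to\infty,\qquad \bar v\,\bar\alpha\to\infty, \tag{2}$$

$$h^{\min(\eta_f,\eta_L,\eta_\alpha)}+\bar\alpha\,h^{\min(\eta_M,\eta_\beta)}+\bar\alpha\bar\beta+\bar\alpha^2=O(1/\bar v), \tag{3}$$

$$n\sqrt{\frac{h^p}k}\,\max\left(\sqrt{\frac{|\log c|}{nc^p}},\,c^\eta\right)\to0. \tag{4}$$

For a regularly varying function with negative index $\rho$, the convergence $\alpha(at)/\alpha(t)\to a^\rho$ is uniform in $a\ge1$ (Bingham *et al.*, 1987, Theorem 1.5.2). Therefore

$$\sup_{t\ge\bar t}\alpha(t)=O(\bar\alpha),\qquad \sup_{t\ge\bar t}\beta(t)=O(\bar\beta). \tag{5}$$

The hypotheses of Theorem 2.5 of Escobar-Bach *et al.* (2020), which include the standing assumption $\rho,\rho'<0$, imply all of the above. Indeed, their condition $v_k\alpha(n/k)\to\infty$ gives (2), by (5). They require each term in (3), multiplied by $\bar v$, to have a finite limit, and they require (4) with $|\log c|^q$ for some $q>1$. The third order condition, $(\mathcal H)$ and $(\mathcal K)$ can be read off from their assumptions directly. We do not use their condition on the subgraphs of $K$, nor their condition on the boundary of the support of $f$.

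### 2.1 One expansion for all thresholds

Define $\alpha^*(t):=\bar\alpha\,(t/\bar t)^\rho$, the power function that agrees with $\alpha$ at $\bar t$.

**Lemma 2.1** *Assume the third order condition, $(\mathcal H)$ and $(\mathcal R)$. For every $T>0$, uniformly in $t\ge\bar t$, $x\in B_{x_0}(h)$ and $y\in[0,T]^d$,*

$$\ell_t(y|x)=L(y)+\alpha^*(t)M(y)+O(1/\bar v).$$

### 2.2 The estimated margins

Let $\Delta_n$ be the maximum of $|\widehat F_{n,j}(Y_i^{(j)}|X_i)-F_j(Y_i^{(j)}|X_i)|$ over all $j$ and all $i$ with $X_i\in B_{x_0}(h)$. If there is no such $i$, let $\Delta_n=0$.

**Lemma 2.2** *Under $(\mathcal H)$, $(\mathcal K)$ and $(\mathcal R)$, $\ n\sqrt{h^p/k}\,\Delta_n\to0$ in probability.*

### 2.3 Asymptotic result for $\widehat L_m$

Define

$$R_m(y):=v_m\{\widehat L_m(y)-L(y)-\alpha^*(n/m)M(y)\}.$$

Weak convergence is understood for the supremum norm, with outer probabilities where necessary.

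**Theorem 2.3** *Assume the third order condition, $(\mathcal H)$, $(\mathcal K)$ and $(\mathcal R)$, and let $0<\varepsilon<T$. On $[\varepsilon,T]^d$, we have $\sup|R_{\bar k}|=O_{\mathbb P}(1)$, and $R_k$ converges weakly to a centered Gaussian process $B$ with continuous paths and*

$$\mathrm{Cov}(B(y),B(y'))=\frac{\|K\|_2^2}{f(x_0)}\{L(y)+L(y')-L(y\vee y')\}.$$

### 2.4 Weak convergence of the bias-corrected estimator

**Theorem 2.4** *Assume the third order condition, $(\mathcal H)$, $(\mathcal K)$ and $(\mathcal R)$. For all $0<\varepsilon<T$,*

$$\sqrt{kh^p}\,\{\overline L_{k,\bar k}(y)-L(y)\}\xrightarrow{\ d\ }\frac1{r-1}\int_1^r\frac{B(ay)}a\,da$$

*for the supremum norm on $[\varepsilon,T]^d$, and hence in $D([\varepsilon,T]^d)$. The same holds if the expression in braces is further centered by subtracting*

$$\alpha\Big(\frac nk\Big)\beta\Big(\frac nk\Big)N(y)\,c(r;\rho+\rho')+\frac{\alpha^2(n/k)}2\,\frac{M^2(y)}{L(y)}\,(\xi-1)\{c(r;2\rho)-c^2(r;\rho)\}. \tag{6}$$

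With the centering (6), this is the conclusion of Theorem 2.5 of Escobar-Bach *et al.* (2020).

## 3 Proofs

All order symbols are uniform in $y$ over the cube under consideration. The letter $C$ denotes constants that do not depend on $n$, and $\mathbf 1:=(1,\ldots,1)$.

Given $X=x$, each $1-F_j(Y^{(j)}|X)$ is uniform on $[0,1]$. Together with the definition of $\ell_t$, this gives

$$|\ell_t(y|x)-\ell_t(y'|x)|\le t\,\mathbb P(A_{t,y}\triangle A_{t,y'}|X=x)\le|y-y'|_1,\qquad \ell_{at}(y|x)=a\,\ell_t(y/a|x). \tag{7}$$

It also gives $L(y)\ge\max_jy_j$. By (7), $L$ is Lipschitz, and $M$ is continuous as the locally uniform limit of $(\ell_t-L)/\alpha(t)$. So $L$ and $|M|$ are bounded and bounded away from zero on every cube $[\varepsilon,T]^d$. Letting $t\to\infty$ in the scaling identity in (7), and using the regular variation of $\alpha$, we obtain

$$L(ay)=aL(y),\qquad M(ay)=a^{1-\rho}M(y),\qquad a>0. \tag{8}$$

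### 3.1 Proof of Lemma 2.1

We may take $T\ge1$. By the third order condition,

$$\ell_t(y|x)=L(y|x)+\alpha(t|x)M(y|x)+O(\alpha(t|x)\beta(t|x)).$$

Replace $x$ by $x_0$ on the right-hand side. By $(\mathcal H)$ and (5), the total remainder is then

$$O\big(h^{\min(\eta_L,\eta_\alpha)}+\bar\alpha h^{\min(\eta_M,\eta_\beta)}+\bar\alpha\bar\beta\big).$$

Hence, by (3), uniformly in $t\geq\bar t$, $x\in B_{x_0}(h)$ and $y\in[0,T]^d$,

$$\ell_t(y|x)=L(y)+\alpha(t)M(y)+O(1/\bar v). \tag{9}$$

It remains to bound $e(t):=\alpha(t)-\alpha^*(t)$. Insert (9) into both sides of $\ell_{at}(\mathbf 1)=a\,\ell_t(\mathbf 1/a)$, use (8), and divide by $M(\mathbf 1)\ne0$. This gives $\alpha(at)=a^\rho\alpha(t)+O(1/\bar v)$, uniformly in $a\in[1,2]$ and $t\ge\bar t$. Since $\alpha^*(at)=a^\rho\alpha^*(t)$, it follows that

$$|e(at)|\le a^\rho|e(t)|+C/\bar v .$$

As $e(\bar t)=0$, we have $|e|\le C/\bar v$ on $[\bar t,2\bar t]$. Iterating with $a=2$ gives

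$$\sup_{t\ge\bar t}|e(t)|\le \frac C{\bar v}\sum_{i\ge0}2^{i\rho}=O(1/\bar v),$$

because $\rho<0$. ∎

### 3.2 Proof of Lemma 2.2

Put $\omega:=n\sqrt{h^p/k}$, so that $\omega=v_kn/k\to\infty$. Fix $\epsilon>0$ and let $\delta:=\epsilon/\omega$. Fix also an index $j$ and a sign $\pm$. Condition on $X_1=x\in B_{x_0}(h)$ and $Y_1^{(j)}=z$, and set

$$w_i:=\frac{K((x-X_i)/c)}{\|K\|_\infty}\in[0,1],\qquad W_i:=w_i\Big\{\pm\big(\mathbb 1\{Y_i^{(j)}\le z\}-F_j(z|x)\big)-\delta\Big\}.$$

Since $w_1>0$, the event $\pm\{\widehat F_{n,j}(z|x)-F_j(z|x)\}>\delta$ is the event $\sum_iW_i>0$. We have $W_1\le1$, and $W_2,\ldots,W_n$ are independent and identically distributed. By $(\mathcal H)$, $(\mathcal K)$ and (4), for large $n$ and uniformly in $(x,z)$,

$$|W_2|\le2w_2,\qquad \mathbb EW_2\le(Cc^\eta-\delta)\,\mathbb Ew_2\le-\frac\delta2\,\mathbb Ew_2,\qquad \mathbb Ew_2\ge\frac{f(x_0)\,c^p}{2\|K\|_\infty}.$$

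The inequality $e^u\le1+u+u^2$, valid for $|u|\le1$, now yields

$$\mathbb E\,e^{\delta W_2/16}\le1-\frac{\delta^2}{32}\mathbb Ew_2+\frac{\delta^2}{64}\mathbb Ew_2\le\exp\Big(-\frac{\delta^2}{64}\mathbb Ew_2\Big).$$

By Markov's inequality, the conditional probability that $\sum_iW_i>0$ is at most $2\exp(-\gamma nc^p/\omega^2)$, where $\gamma>0$ does not depend on $(n,x,z)$. Summing over observations, coordinates and signs, we get

$$\mathbb P(\omega\Delta_n>\epsilon)\le4d\,n\,\mathbb P(X\in B_{x_0}(h))\,e^{-\gamma nc^p/\omega^2}\le Cnh^p\,e^{-\gamma nc^p/\omega^2}.$$

By (4), eventually $nh^p\le\omega^2\le c^{-2\eta}$, while $nc^p/(\omega^2|\log c|)\to\infty$. The bound therefore tends to zero. ∎

### 3.3 Proof of Theorem 2.3

We use the bracketing central limit theorem in the following form (van der Vaart, 1998, Theorem 19.28 and Lemma 18.15).

*Let $g_{n,y}$, with $y$ in a compact cube, be measurable functions of one observation, with envelope $g_n$. Let $N_n(u)$ be the number of $L_2$-brackets of size $u$ needed to cover this family. Suppose that, for every $\delta_n\downarrow0$ and every $\epsilon>0$,*

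1. *$\sup_{|y-y'|_1<\delta_n}\mathbb E(g_{n,y}-g_{n,y'})^2\to0$;*
2. *$\int_0^{\delta_n}\sqrt{\log N_n(u)}\,du\to0$;*
3. *$\mathbb Eg_n^2=O(1)$ and $\mathbb E[g_n^2\mathbb 1\{g_n>\epsilon\sqrt n\}]\to0$;*
4. *$\mathrm{Cov}(g_{n,y},g_{n,y'})$ converges for all $y,y'$.*

*Then $n^{-1/2}\sum_i\{g_{n,y}(Y_i,X_i)-\mathbb Eg_{n,y}\}$ converges weakly to a tight centered Gaussian process with the limiting covariance. Its paths are uniformly continuous for its standard deviation semimetric.*

Let $m\in\{k,\bar k\}$ and $t:=n/m$.

*Step 1: known margins.* For $y\in[0,T+1]^d$, define

$$S(y):=\frac1m\sum_iK_h(x_0-X_i)\,\mathbb 1\{1-F_j(Y_i^{(j)}|X_i)\le y_j/t\ \text{ for some } j\},$$

$$\mu(y):=\mathbb ES(y)=\int K(u)\,\ell_t(y|x_0-hu)\,f(x_0-hu)\,du. \tag{10}$$

Then $G_n:=v_m(S-\mu)$ is the empirical process of the functions

$$g_{n,y}:=\sqrt{th^p}\,K_h(x_0-X)\,\mathbb 1_{A_{t,y}}.$$

By (7),

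$$\mathbb E(g_{n,y}-g_{n,y'})^2\le\|K\|_2^2\,\|f\|_\infty\,|y-y'|_1, \tag{11}$$

which gives condition 1. The functions $g_{n,y}$ are nondecreasing in $y$. So the lowest and highest corners of the cells of a grid of mesh $u^2$ provide $O(u^{-2d})$ brackets of size $O(u)$, uniformly in $n$. This gives condition 2. The envelope $g_{n,(T+1)\mathbf 1}$ has a bounded second moment and is at most $\|K\|_\infty\sqrt n/v_m=o(\sqrt n)$, which gives condition 3.

Finally, $\mathbb Eg_{n,y}=O(\sqrt{h^p/t})\to0$ and $A_{t,y}\cup A_{t,y'}=A_{t,y\vee y'}$. Together with Lemma 2.1, this yields

$$\mathrm{Cov}(g_{n,y},g_{n,y'})\to\|K\|_2^2\,f(x_0)\{L(y)+L(y')-L(y\vee y')\}.$$

Hence $G_n$ converges weakly to $f(x_0)B$. The bound (11) passes to the variances of the increments of the limit, so $B$ has continuous paths. In particular, the oscillation of $G_n$ over distances tending to zero in probability is $o_{\mathbb P}(1)$.

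*Step 2: estimated margins.* Put $\delta_n:=t\Delta_n$. By Lemma 2.2,

$$v_m\delta_n=n\sqrt{h^p/m}\,\Delta_n=o_{\mathbb P}(1).$$

Only observations with $X_i\in B_{x_0}(h)$ contribute to $S$ and $\widehat L_m$. Therefore, when $\delta_n\le\min(\varepsilon,1)$, both $\widehat f\,\widehat L_m(y)$ and $S(y)$ lie between $S(y-\delta_n\mathbf 1)$ and $S(y+\delta_n\mathbf 1)$, for all $y\in[\varepsilon,T]^d$. By (7) and (10), $\mu$ is Lipschitz with constant $\|f\|_\infty$. Thus

$$v_m|\widehat f\,\widehat L_m(y)-S(y)|\le|G_n(y+\delta_n\mathbf 1)-G_n(y-\delta_n\mathbf 1)|+2d\|f\|_\infty v_m\delta_n=o_{\mathbb P}(1).$$

*Step 3: centering.* By (10), Lemma 2.1, $(\mathcal H)$ and (3),

$$\mu(y)=f(x_0)\{L(y)+\alpha^*(t)M(y)\}+O(1/\bar v).$$

The estimator $\widehat f$ has bias $O(h^{\eta_f})$ and variance $O(1/(nh^p))$, so $\widehat f=f(x_0)+O_{\mathbb P}(1/\bar v)$. Combining these facts with Step 2, we obtain

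$$\widehat f\,R_m(y)=G_n(y)+o_{\mathbb P}(1)+O_{\mathbb P}(v_m/\bar v).$$

Both assertions follow, since $v_m/\bar v$ equals one for $m=\bar k$ and tends to zero for $m=k$. ∎

### 3.4 Proof of Theorem 2.4

Theorem 2.3 holds on every cube in $(0,\infty)^d$, so it may be applied at the points $ay$ and $asy$ below.

*Step 1: linearization.* Let $m\in\{k,\bar k\}$. By (8),

$$\frac{\widehat L_m(ay)}a=L(y)+\alpha^*(n/m)\,a^{-\rho}M(y)+\frac{R_m(ay)}{a\,v_m}.$$

Write the right-hand side as $L(y)(1+u(a))$. Since $\alpha^*(n/m)\le\bar\alpha$, Theorem 2.3 gives $\sup_{a\in[1,r]}|u(a)|=O_{\mathbb P}(\bar\alpha+1/v_m)$. When $\sup|u|\le1/2$, Taylor's formula shows that

$$\left(\frac1{r-1}\int_1^r(1+u)^\xi\,da\right)^{1/\xi}=1+\frac1{r-1}\int_1^ru\,da+O(\sup|u|^2).$$

With $I_rg(y):=(r-1)^{-1}\int_1^r a^{-1}g(ay)\,da$, we deduce that

$$\breve L_m^{r,\xi}(y)=L(y)+\alpha^*(n/m)\,c(r;\rho)M(y)+\frac{I_rR_m(y)}{v_m}+O_{\mathbb P}(\bar\alpha^2+v_m^{-2}).$$

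By (2) and (3), for any fixed $r>1$ and $\xi>0$,

$$\breve L_k^{r,\xi}(y)=L(y)+\bar\alpha\,(\bar k/k)^\rho c(r;\rho)M(y)+\frac{I_rR_k(y)}{v_k}+o_{\mathbb P}(1/v_k), \tag{12}$$

$$\breve L_{\bar k}^{r,\xi}(y)=L(y)+\bar\alpha\,c(r;\rho)M(y)+O_{\mathbb P}(1/\bar v). \tag{13}$$

*Step 2: the correction.* Put $\kappa:=1/(\bar v\bar\alpha)$, which tends to zero by (2). For $u<0$, the quantity $c(r;u)$ is the mean over $[1,r]$ of a strictly increasing function, so it is strictly increasing in $r$. By (13), the denominator of the ratio in $\breve\rho$ is therefore

$$\bar\alpha\,M(y)\{c(r_1;\rho)-c(r_2;\rho)\}\{1+O_{\mathbb P}(\kappa)\},$$

with a nonzero leading term. By (8), the numerator has the same form with an extra factor $s^{1-\rho}$. Hence

$$\breve\rho=\rho+O_{\mathbb P}(\kappa).$$

The term subtracted in (1) equals $\{\breve L_{\bar k}^{r_3,\xi_5}(y)-\breve L_{\bar k}^{r_4,\xi_6}(y)\}\,\phi_n(\breve\rho)$, where

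$$\phi_n(u):=\frac{c(r;u)\,(\bar k/k)^u}{c(r_3;u)-c(r_4;u)}.$$

For $\lambda\ge1$ and $u<0$, we have $\lambda^u\le1$ and $\lambda^u\log\lambda\le1/|u|$. So $\phi_n$ and $\phi_n'$ are bounded on $[2\rho,\rho/2]$, uniformly in $n$, and $\phi_n(\breve\rho)=\phi_n(\rho)+O_{\mathbb P}(\kappa)$. Using (13) again, together with $\bar\alpha\kappa=1/\bar v$, we find

$$\breve\alpha(y)\,c(r;\breve\rho)\,(\bar k/k)^{\breve\rho}=\bar\alpha\,(\bar k/k)^\rho c(r;\rho)M(y)+O_{\mathbb P}(1/\bar v). \tag{14}$$

*Step 3: conclusion.* Subtract (14) from (12). The bias terms cancel exactly, and $v_k/\bar v\to0$, so

$$v_k\{\overline L_{k,\bar k}(y)-L(y)\}=I_rR_k(y)+o_{\mathbb P}(1).$$

The operator $I_r$ is linear and bounded for the supremum norms on $[\varepsilon,rT]^d$ and $[\varepsilon,T]^d$. By Theorem 2.3 and the continuous mapping theorem, the right-hand side converges weakly to $I_rB$. The smoothed estimators are continuous in $y$ by dominated convergence, so $\overline L_{k,\bar k}$ is continuous with probability tending to one. The convergence therefore also holds in $D([\varepsilon,T]^d)$.

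Finally, by (5) and (3), the expression (6) is $O(\bar\alpha\bar\beta+\bar\alpha^2)=O(1/\bar v)=o(1/v_k)$. Subtracting it does not change the limit. ∎
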